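# On the Saving of Units by a Second Hidden Layer in Fixed Input Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We prove that, for fixed input dimension $n$ and any $\eta>0$, every network with one hidden layer of $N$ rectifier units is equal on all of $\mathbf R^n$ to a network with two hidden layers and $O(N^{n/(n+1)+\eta})$ units. No condition is put on the weights. For the rectifier and the ramp sigmoid, the same power saving therefore holds for every continuous mapping on a compact set, at every accuracy. For the logistic function and other suitably analytic sigmoids we obtain this bound on a cube, within error $2^{-p}$ and up to a factor polynomial in $p$, provided that $N$ and the weights are at most $2^p$. Under that hypothesis the number of connections can also be lowered to $N^{n/(n+1)}$ times a polynomial in $p$, if the number of layers and the new weights are unrestricted. For the rectifier and the ramp, the exponent for units is optimal when $n=1$. Its optimality for $n\ge2$ remains open.*

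**Keywords**—Neural network, Hidden layer, Number of units, Sigmoid function, Rectifier, Simplicial partition, Exact realization.

## 1. INTRODUCTION

Funahashi (1989), Cybenko (1989), and Hornik, Stinchcombe, and White (1989) showed that one hidden layer suffices to approximate any continuous mapping on a compact set. In his Remark 2, Funahashi asked whether more layers can realize a *given* mapping, within a given error, with fewer units or connections. He also derived a four-layer realization from the theorem of Kolmogorov (1957), but did not bound its cost.

Most later answers exhibit particular mappings for which depth helps (Eldan & Shamir, 2016; Safran, 2026). Others compare worst cases over a class of functions (Yarotsky, 2018; Lu, Shen, Yang, & Zhang, 2021) or over finite data sets (Huang, 2003). Such results do not show that a mapping given in advance becomes cheaper.

Some transformations apply to all rectifier networks. Vardi, Yehudai, and Shamir (2022) trade width for depth, and Brunck, Hertrich, Ruess, Stade, and Yehudayoff (2026) reduce any number of hidden layers to two. Neither gives a saving of units. Wang, Wang, and Ziyin (2026) compress analytic networks by matching derivatives, which requires the units to vary slowly over the domain.

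The closest result is due to Shen, Yang, and Zhang (2019). For any function of one variable, they showed that a second hidden layer of rectifiers doubles the exponent of approximation in the mean. They left the case of several variables open. On a line the break points of the units are ordered, so the first layer can select an interval and the second can treat the break points inside it. In several variables the break points become hyperplanes, any two of which may cross.

In this paper we prove a power saving for every mapping, in every fixed dimension $n$, with exactly two hidden layers. The exponent is $n/(n+1)$, up to an arbitrarily small loss. For rectifiers the new network computes the same function as the old one. For analytic sigmoids such as the logistic function it approximates the old one uniformly on a cube, and the bound has an extra factor polynomial in the logarithms of the size, the weights and the inverse error.

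The starting point is the partition theorem of Matoušek (1992). It arranges the units in clusters of which only a few need nonlinear treatment at any one input. Finding these clusters and assigning them to free units is itself a nonlinear task, and a network with two hidden layers has no layer left for it. We replace the task by a short signed sum of linear tests. The tests fail near certain hyperplanes, and we remove these failures exactly by difference operators that act on the thresholds of the second layer.

## 2. NETWORKS AND THEIR COSTS

A $k$-layer network has an input layer, $k-2$ hidden layers and an affine output layer. Only adjoining layers are connected. A hidden unit computes $\phi(\sum w_ix_i-\theta)$, where $\phi$ is its output function. Bounds on weights refer to absolute values and include thresholds. A connection is a nonzero weight between two units.

A *sigmoid* is a nonconstant, bounded, nondecreasing continuous function. The *rectifier* is $u_+=\max(u,0)$, and the *ramp* is the sigmoid $u_+-(u-1)_+$. A ramp unit is thus a difference of two rectifier units. On a bounded set, a rectifier unit is one rescaled ramp unit.

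We call a sigmoid *regular* if, for some $c>0$, it extends to a bounded holomorphic function on
$$\{u:\ |\operatorname{Im}u|<c(1+|\operatorname{Re}u|)\}.$$

*Example 1.* The logistic function $1/(1+e^{-u})$ is regular. For $c=1/2$ its denominator stays away from zero.

*Example 2.* The Gaussian distribution function is regular. For $c=1/2$ its derivative is $O(e^{-(\operatorname{Re}u)^2/4})$.

These two functions and the ramp are the three examples in Funahashi (1989).

For a continuous mapping $f$ on a compact set $K$, let $U_k(f,\epsilon)$ be the least number of hidden units in a $k$-layer network each of whose outputs has error less than $\epsilon$ on $K$.

The letters $C$ and $c$ denote large and small positive constants, except where $c$ is an index. They may change from line to line. Unless otherwise stated, they depend only on $n$, $\eta$ and $\phi$.

## 3. SAVINGS BY ADDITIONAL LAYERS

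**Theorem 1.** Let $n\ge1$ and $\eta>0$. The input–output function $F:\mathbf R^n\to\mathbf R$ of any three-layer rectifier network with $N$ hidden units is also, on all of $\mathbf R^n$, the input–output function of a four-layer rectifier network with at most
$$C\,N^{\frac n{n+1}+\eta}$$
hidden units.

**Theorem 2.** Let $\phi$ be a regular sigmoid, $\eta>0$ and $p\ge2$. Let $F:\mathbf R^n\to\mathbf R$ be given by a three-layer $\phi$-network with $N\le2^p$ hidden units and weights at most $2^p$. Then some four-layer $\phi$-network with at most $p^CN^{n/(n+1)+\eta}$ hidden units, and weights at most $2^{p^C}$, is within $2^{-p}$ of $F$ on $[-1,1]^n$.

**Theorem 3.** Let $\phi$ be a regular sigmoid, the ramp or the rectifier, and let $F$, $N$ and $p$ satisfy the bounds in Theorem 2. Then some $\phi$-network with at most $p^CN^{n/(n+1)}$ connections is within $2^{-p}$ of $F$ on $[-1,1]^n$. Here the number of layers and the size of the new weights are unrestricted.

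**Corollary 1.** For the ramp or the rectifier, every continuous mapping $f$ from a compact set $K\subset\mathbf R^n$ to $\mathbf R^{n'}$ satisfies, for every $\epsilon>0$,
$$U_4(f,\epsilon)\le C\,n'\,U_3(f,\epsilon)^{\frac n{n+1}+\eta}.$$

*Proof.* Apply Theorem 1 to each output of a smallest three-layer network, converting between ramps and rectifiers as in Section 2. The values on $K$ do not change. q.e.d.

**Corollary 2.** Let $\phi$ be regular and let $f$ be a function on $[-1,1]^n$. Suppose that, as $\epsilon\to0$, three-layer $\phi$-networks approximate $f$ uniformly within $\epsilon$ using $O(\epsilon^{-a})$ hidden units and weights at most $\exp(\epsilon^{-o(1)})$. Then, for every $\eta>0$, four-layer networks do so with $O(\epsilon^{-an/(n+1)-\eta})$ hidden units. Networks of unrestricted depth and weights do so with that many connections.

*Proof.* Start from error $\epsilon/2$ and apply Theorems 2 and 3 with a suitable $p=\epsilon^{-o(1)}$. q.e.d.

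*Remark 1.* In Corollary 1, a rate of approximation $N^{-\alpha}$ with one hidden layer becomes $N^{-\alpha(1+1/n)+\eta}$ with two, whatever the reason for the original rate.

*Remark 2.* These are asymptotic results for fixed $n$. Our constants grow quickly with $n$ and $1/\eta$.

## 4. PRELIMINARY 1 (SIMPLICIAL PARTITIONS, CLUSTER SYSTEMS)

Put $d=n+1$, and write $|y|=\max_l|y_l|$ for $y\in\mathbf R^d$. Affine functions of $x$ are linear forms in $y=(x,1)$.

Up to a positive factor, a nonzero linear form has one coefficient equal to $\pm1$ and the others in $[-1,1]$. Fixing the position and sign of that coefficient gives $2d$ affine spaces of forms. We call them *charts* and identify each with $\mathbf R^n$. For $y\ne0$, the forms in a chart that vanish at $y$ make up a hyperplane or the empty set.

Sort the units by chart and by the sign of their output weight. A linear combination of $N$ rectified linear forms then becomes a signed sum of at most $4d$ functions
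$$G(y)=\sum_j\lambda_j\,\xi_j(y)_+,\qquad\lambda_j\ge0,\tag1$$
each with at most $N$ terms, whose forms $\xi_j$ lie in the cube $[-1,1]^n$ of one chart.

**Theorem (Matoušek, 1992).** Let $P$ be a finite subset of $\mathbf R^n$ and let $m_0$ be an integer with $2\le m_0<|P|$. There is a partition of $P$ into classes $P_c$ with $m_0\le|P_c|<2m_0$, and there are relatively open simplices $\Delta_c\supset P_c$, such that every hyperplane meets, without containing, at most $C(|P|/m_0)^{1-1/n}$ of the $\Delta_c$.

The simplices may be unbounded or of lower dimension. For $n=1$ one takes consecutive intervals.

We apply the theorem to at most $N$ points of $[-1,1]^n$, with $m_0=\lceil N^{1/d}\rceil+d$. Tighten the strict inequalities that define $\Delta_c$ slightly and intersect with the cube. This gives a compact polytope $\Pi_c$ with a bounded number of vertices and $P_c\subset\Pi_c\subset\Delta_c$. If $|P|\le m_0$, we use a single class and the whole cube.

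We call the result the *standard partition*. It has at most $CN^{1-1/d}$ classes. A hyperplane meets, without containing, at most $CN^{1-2/d}$ of its polytopes.

**Definition.** A *cluster system* with parameters $(r,m,\kappa,\gamma)$, where $\kappa\ge1$ and $0<\gamma\le1$, is a function
$$G=\sum_{c=1}^r\sum_{j=1}^m(\ell_{cj})_+,\qquad \ell_{cj}=\sum_{a\in\mathcal A_c}\mu_{cja}\,a,\qquad\mu_{cja}\ge0.$$
Each $\mathcal A_c$ consists of at most $C_0$ linear forms, the *anchors* of cluster $c$, whose coefficients are at most 3 in absolute value. Here $C_0$ depends only on $d$. For every $y\neq0$ we require:

(a) at most $\kappa$ clusters are *split*, that is, have both a positive and a negative anchor at $y$;

(b) among the anchors of all clusters, at most $d-1$ satisfy $|a(y)|<\gamma|y|$.

We shall obtain systems with
$$r\le CN^{1-1/d},\qquad m\le CN^{1/d},\qquad\kappa\le CN^{1-2/d}.\tag2$$
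Short clusters are padded with zero forms.

**Lemma 1.** Suppose that the $\xi_j$ in (1) are distinct and that no hyperplane of the chart contains more than $N^{1-1/d}$ of them. Then $G$ is a cluster system satisfying (2), for some $\gamma>0$.

*Proof.* Take the standard partition. A hyperplane contains at most $N^{1-1/d}/m_0$ of the $\Pi_c$, so it meets at most $\kappa=CN^{1-2/d}$ of them.

For some $0<\rho<1/2$, the same bound holds for the sets $\Pi_c+[-3\rho,3\rho]^n$. Otherwise we could let $\rho\to0$, fix the classes that are met, and take a convergent subsequence of the vectors $y$, $|y|=1$, that define the hyperplanes. The limit would violate the bound for the $\Pi_c$.

As anchors take the vertices of $\Pi_c+[-2\rho,2\rho]^n$. Perturb them within the chart so that any $d$ anchors are linearly independent. For a small perturbation, the convex hull of $\mathcal A_c$ contains $\Pi_c$ and lies in $\Pi_c+[-3\rho,3\rho]^n$.

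Each $\lambda_j\xi_j$ is now a nonnegative combination of the anchors of its class. The hull of a split cluster contains a form vanishing at $y$, which gives (a). Linear independence gives (b). q.e.d.

The next lemma controls $\gamma$, at the price of a small error.

**Lemma 2.** Let $G$ be any function (1) with $\lambda_j\le W$, where $W\ge1$, and let $0<\epsilon<1$. There is a cluster system $G'$ satisfying (2), with
$$\mu_{cja}\le W,\qquad\gamma\ge\Big(\frac{\epsilon}{2NW}\Big)^C,\qquad|G(y)-G'(y)|\le\epsilon|y|.$$

*Proof.* We use the following observation. Given $M$ cubes of side $\rho\le1$ in $\mathbf R^n$, one can choose a point in each so that any $n+1$ of the points span a simplex of volume at least $(\rho/2M)^C$.

To see this, choose the points in turn from the grid of spacing $\rho/(M^n+1)$. The affine hulls of $n$ or fewer earlier points lie in at most $M^n$ hyperplanes. Each hyperplane contains at most a fraction $1/(M^n+1)$ of the grid points of the next cube, so all of them can be avoided. A nondegenerate grid simplex has the stated volume.

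Put $\rho=\epsilon/(3dNW)$. Use the observation to move each $\xi_j$ by at most $\rho$ in each coordinate, within $[-1,1]^n$. Take the standard partition of the new points. Each $\Pi_c$ is the whole cube or contains $n+1$ of these points. Its diameter is bounded, so it contains a cube $Q_c$ of side $(\rho/2N)^C$.

For every vertex $u$ of $\Pi_c$, the cube $(1-\rho)u+\rho Q_c$ lies in $\Pi_c$ and within $2\rho$ of $u$. Use the observation again to choose one anchor in each of these cubes. Write each point of $P_c$ as a convex combination of the vertices, and replace the vertices by their anchors. This defines $G'$. Every coefficient of $\xi_j$ has moved by at most $3\rho$, which gives the error bound.

The anchors lie in $\Pi_c$ and no hyperplane contains $\Pi_c$, so (a) holds. Any $d$ anchors have determinant at least $(\rho/2N)^C$ in absolute value, so (b) follows from Cramer's rule. q.e.d.

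## 5. PRELIMINARY 2 (LINEAR TESTS FOR SPARSE VECTORS)

The next lemma separates the nonzero entries of a sparse integer vector by very few linear equations. Its trees are the compressed binary tries of Morrison (1968). Inclusion–exclusion is needed because entries of opposite sign can cancel in a test.

**Lemma 3.** Fix positive integers $t$ and $h$. For every $r$ there is a list of at most $(2+\log r)^C$ quadruples $(\varepsilon_\nu,z_\nu,T_\nu,v_\nu)$, where $C=C(t,h)$, consisting of

- a sign $\varepsilon_\nu$,
- an affine function $z_\nu$ on $\mathbf Z^r$ with integer coefficients bounded by $(2r)^C$,
- a set $T_\nu\subset\{1,\dots,r\}$ and a nonzero integer $v_\nu$ with $|v_\nu|\le h$,

with the following property. Let $e\in\mathbf Z^r$ have at most $t$ nonzero entries, each of absolute value at most $h$. Then there are sets $T^c$, for $c\in\operatorname{supp}e$, such that $T^c\cap\operatorname{supp}e=\{c\}$ and, for every function $\Psi$,
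$$\sum_\nu\varepsilon_\nu\,\mathbf 1[z_\nu(e)=0]\,\Psi(T_\nu,v_\nu)=\sum_{c\in\operatorname{supp}e}\Psi(T^c,e_c).\tag3$$

*Proof.* Name the indices by distinct binary words of length $1+\lceil\log_2r\rceil$. A *pattern* is a rooted tree with at most $t$ leaves in which every inner node has a 0-child and a 1-child. Each inner node is labelled by a position in the words. Each leaf $u$ is labelled by a nonzero integer $v_u$ with $|v_u|\le h$. There are at most $(2+\log r)^C$ patterns.

An index travels down from the root by following its bits at the labelled positions. Let $T_u$ be the set of indices that reach the leaf $u$. Let $\pi_q(c)$ be the integer formed by the first $q-1$ bits of $c$. We say that $e$ *satisfies* the pattern if both of the following hold.

(i) For every leaf $u$, $\ \sum_{c\in T_u}e_c=v_u$.

(ii) For every inner node, with label $q$, and any two leaves $u,u'$ below it,
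$$v_{u'}\sum_{c\in T_u}e_c\pi_q(c)=v_u\sum_{c\in T_{u'}}e_c\pi_q(c).$$

Put $s_0=|\operatorname{supp}e|$. By (i), $e$ satisfies no pattern with more than $s_0$ leaves.

Consider a pattern with exactly $s_0\ge1$ leaves. Condition (i) says that each leaf receives one element $c$ of the support and has label $e_c$. Condition (ii) then says that the elements of the support reaching an inner node agree before the position labelling that node. They disagree at that position, since both children receive elements. The label is therefore their first position of disagreement. This rule determines a pattern from the root down, and $e$ satisfies that pattern. Thus $e$ satisfies exactly one pattern $P(e)$ with $s_0$ leaves.

Let $\chi_P(e)$ be the indicator that $e$ satisfies $P$, and let $|P|$ be the number of leaves. Put $X_s=\sum_{|P|=s}\chi_P$. If $e\ne0$, then $X_{s_0}(e)=1$ and $X_s(e)=0$ for $s>s_0$. Hence
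$$\chi_P(e)\prod_{s=|P|+1}^t\bigl(1-X_s(e)\bigr)\tag4$$
equals 1 for $P=P(e)$ and 0 for all other $P$. If $e=0$, it vanishes for every $P$.

Expand (4) into at most $(2+\log r)^C$ signed products of at most $t$ indicators. Each product is the indicator of a system of at most $C$ integer affine equations $z^{(i)}(e)=0$. Their coefficients, and their values on the admissible vectors, are bounded by an integer $B\le Cr$. On these vectors the system is equivalent to the single equation $\sum_i(2B+1)^iz^{(i)}(e)=0$.

For each pattern, each term of its expansion and each leaf $u$, list the sign of the term, its single equation, $T_u$ and $v_u$. The left side of (3) is then the sum of $\Psi(T_u,v_u)$ over the leaves of $P(e)$. q.e.d.

## 6. PRELIMINARY 3 (TWO LEMMAS ON REGULAR SIGMOIDS)

In this section $\phi$ is regular and $q\ge2$. For every real $t$, the function $\phi$ is holomorphic and uniformly bounded on the disc with centre $t$ and radius $c(1+|t|)$. Hence
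$$|\phi^{(j)}(t)|\le C^{j+1}j!\,(1+|t|)^{-j}.\tag5$$

**Lemma 4.** There are at most $Cq$ points $t_l\in[-2^q,2^q]$, and polynomials $P_0,Q_l$ of degree at most $Cq$ with coefficients bounded by $2^{q^C}$, such that
$$\Big|\phi(u)-P_0(u)-\sum_{l\ge1}Q_l(u)(u-t_l)_+\Big|\le2^{-q}\qquad(|u|\le2^q).$$

*Proof.* Starting at $t_0=-2^q$, cut the interval into at most $Cq$ pieces $[t_l,t_{l+1}]$ of length at most $c(1+|t_l|)/2$. On each piece, the Taylor polynomial $P_l$ at $t_l$ of degree $D$ has error $O(2^{-D})$. Put
$$J_l=P_l(t_l)-P_{l-1}(t_l),\qquad Q_l(u)=\frac{P_l(u)-P_{l-1}(u)-J_l}{u-t_l}.$$
On the $l$th piece the approximant equals $P_l-\sum_{1\le i\le l}J_i$, and each $J_i$ is $O(2^{-D})$. Take $D=Cq$. The coefficient bound follows from (5). q.e.d.

The next proof uses differences with respect to the weights, as in Mhaskar (1996). It also uses geometrically spaced scales, as in rational and sinc approximation of $|v|$ (Newman, 1964; Stenger, 1993).

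**Lemma 5.** Each monomial $x^\alpha$ with $|\alpha|\le q$ on $[-1,1]^n$, and the function $u\,v_+$ on $[-1,1]^2$, is within $2^{-q}$ of a three-layer $\phi$-network with at most $q^C$ hidden units and weights at most $2^{q^C}$.

*Proof.* Let $j=|\alpha|\ge1$. The Landau–Kolmogorov inequality on $\mathbf R$,
$$\|\phi'\|_\infty\le2\|\phi\|_\infty^{1-1/j}\|\phi^{(j)}\|_\infty^{1/j},$$
gives a point $\theta_j$ with $|\phi^{(j)}(\theta_j)|\ge c^j$. By (5), $|\theta_j|\le Cj$.

Take the mixed difference of order $\alpha$ and step $h$ of $w\mapsto\phi(\theta_j+w\cdot x)$ at $w=0$. It equals $h^jx^\alpha$ times an average of $\phi^{(j)}$ over points within $jh$ of $\theta_j$. Divide it by $h^j\phi^{(j)}(\theta_j)$ and take $h=2^{-q^C}$. By (5) this approximates $x^\alpha$ as required, with at most $(q+1)^n$ units.

Since $uv_+=(uv+u|v|)/2$, it remains to treat $u|v|$. Let $\theta$ maximize $\phi'$, and set
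$$\psi(v)=2\phi'(\theta)-\phi'(\theta+v)-\phi'(\theta-v).$$
This function is even, nonnegative, not identically zero, and $O(v^2)$ at the origin. By regularity, $\Phi(t)=e^t\psi(e^{-t})$ is holomorphic and $O(e^{-|\operatorname{Re}t|})$ in a strip about the real axis. Its integral $I$ is positive, and its Fourier transform decays exponentially.

Poisson summation gives $h\sum_l\Phi(lh-t_0)=I+O(e^{-c/h})$, uniformly in real $t_0$. Taking $t_0=\log|v|$, we get
$$I|v|=h\sum_{l\in\mathbf Z}e^{lh}\psi(ve^{-lh})+O(e^{-c/h})\qquad(|v|\le1),$$
the case $v=0$ being trivial. The terms with $|lh|>T$ contribute $O(e^{-T})$. Choose $h=1/(Cq)$ and $T=Cq$, which leaves $O(q^2)$ terms.

Multiply by $u$. Replace every product $u\phi'(\zeta)$ that appears by $(\phi(\zeta+\rho u)-\phi(\zeta))/\rho$, which has error $O(\rho)$. Taking $\rho=2^{-Cq}$ completes the construction. q.e.d.

## 7. FOUR-LAYER REALIZATION OF A CLUSTER SYSTEM

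**Proposition 1.** Let $\eta>0$. A cluster system $G$ with parameters $(r,m,\kappa,\gamma)$ is realized on all of $\mathbf R^d$ by a four-layer rectifier network with at most $C(r+m\kappa r^\eta)$ hidden units. If all $\mu_{cja}\le W$, where $W\ge1$, the weights are at most $(2rmW/\gamma)^C$.

*Proof.* Let $V$ be the linear span of the outputs of the first hidden layer. A unit of the second hidden layer can compute $v_+$ for any $v\in V$. We begin with the units $(\pm y_l)_+$ and $a_+$, for all anchors $a$, and add others below. The network will be positively homogeneous, so it suffices to consider $y\ne0$.

*Step 1 (local terms).* Put
$$A_{cj}=\sum_{a\in\mathcal A_c}\mu_{cja}\,a_+\in V,\qquad g(A,\ell,s)=(A-s)_+-(\ell-s)_+,$$
$$R(y,s)=\sum_{c,j}g\bigl(A_{cj}(y),\ell_{cj}(y),s\bigr)\qquad(s\ge0).$$
Then
$$G(y)=\sum_{c,j}A_{cj}(y)-R(y,0).\tag6$$
The first sum is a nonnegative element of $V$, so it needs one unit of the second layer.

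With $H=3dC_0W$, both $A_{cj}$ and $|\ell_{cj}|$ are at most $H|y|$. Therefore
$$R(y,s)=0\quad\text{for }s\ge H|y|.\tag7$$
A cluster that is not split contributes nothing to $R(y,s)$. Indeed, either $A_{cj}=\ell_{cj}$, or $A_{cj}=0\ge\ell_{cj}$.

*Step 2 (groups).* We may assume $\kappa\le r$. The set of split clusters is determined by the signs of at most $C_0r$ linear forms on $\mathbf R^d$. It therefore takes at most $Cr^d$ values.

Assign the clusters independently and uniformly to $\lceil2\kappa r^{\eta/2}\rceil$ groups. A given set of at most $\kappa$ clusters has more than $t_0$ members in some group with probability at most $r(2r^{\eta/2})^{-t_0}$. For a large constant $t_0$, the union bound gives an assignment in which no group has more than $t_0$ split clusters at any $y$. Fix this assignment, and put $t=t_0+d-1$.

*Step 3 (views).* Put
$$\delta=\frac{\gamma}{(2d+1)(d+1)},\qquad\tau_i=2i(d+1)\delta\quad(i=1,\dots,d).$$
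The open intervals $Z_i$ with centre $\tau_i$ and radius $(d+1)\delta$ are disjoint and lie in $(0,\gamma)$.

A *view* is a pair $\omega=(L,i)$, where $L$ is one of the forms $\pm y_1,\dots,\pm y_d$ and $1\le i\le d$. We call $y$ *clear* for $\omega$ if
$$L>0,\qquad|y|\le2L,\qquad\bigl||a|/L-\tau_i\bigr|\ge\delta\ \text{ for every anchor }a.$$

Fix a view. The *probes* of cluster $c$ are the forms $b=a\pm\tau_iL$ with $a\in\mathcal A_c$. At a clear point $|b|\ge\delta L\ge\delta|y_l|/2$, so
$$\mathbf 1[b>0]\,y_l=\frac2\delta\Big(\big(b+\tfrac\delta2y_l\big)_+-b_+\Big).\tag8$$
Add the units on the right to the first layer. Then the product of $\mathbf 1[b>0]$ with any linear form agrees, on the clear set, with an element of $V$.

Let $\sigma_c=\mathbf 1[b>0]$ for one fixed probe $b$ of $c$. Define
$$e_c=\sum_{b\text{ a probe of }c}\bigl(\mathbf 1[b>0]-\sigma_c\bigr).$$
This is an integer with $|e_c|\le2C_0$. Its nonzero summands all have the same sign. At a clear point there are two cases.

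- If $e_c=0$, all probes of $c$ have the same sign, and the anchors have that sign too. So $c$ is not split and $A_{cj}=\sigma_c\ell_{cj}$.
- If $e_c\ne0$, then $\sigma_c=\mathbf 1[e_c<0]$. Also, since $\tau_iL<\gamma|y|$, the cluster is split or has an anchor with $|a|<\gamma|y|$.

By Step 2 and condition (b), at most $t$ of the $e_c$ in any group are nonzero.

*Step 4 (realization on the clear set).* Fix a group $\Gamma$ and an index $j$. For $T\subset\Gamma$ and a nonzero integer $v$, set
$$\hat\ell(T,v)=\frac1v\sum_{c\in T}e_c\ell_{cj},\qquad\hat A(T,v)=\sum_{c\in T}(A_{cj}-\sigma_c\ell_{cj})+\mathbf 1[v<0]\,\hat\ell(T,v).$$
Suppose that $T\cap\operatorname{supp}e=\{c\}$ and $v=e_c$. The two cases of Step 3 then give $\hat\ell=\ell_{cj}$ and $\hat A=A_{cj}$.

Apply Lemma 3 to $(e_c)_{c\in\Gamma}$, with $\Psi(T,v)=g(\hat A(T,v),\hat\ell(T,v),s)$. For clear $y$ and $s\ge0$ it gives
$$\sum_{c\in\Gamma}g(A_{cj},\ell_{cj},s)=\sum_\nu\varepsilon_\nu\,\mathbf 1[z_\nu(e)=0]\;g(\hat A_\nu,\hat\ell_\nu,s),\tag9$$
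where the subscript $\nu$ means evaluation at $(T_\nu,v_\nu)$. By (8), each of $\hat A_\nu$, $\hat\ell_\nu$ and $Lz_\nu(e)$ agrees on the clear set with an element of $V$.

Let $0\le s\le C_1H|y|$, where the constant $C_1$ depends only on $d$ and is fixed in Step 5. We can choose $M\le CrH$ so that
$$\max(|\hat A_\nu|,|\hat\ell_\nu|)+s\le ML/2$$
on the clear set. For every integer $z$ we then have
$$\mathbf 1[z=0]\,g(\hat A_\nu,\hat\ell_\nu,s)=g(\hat A_\nu,\hat\ell_\nu,s-MLz)-g\bigl(\hat A_\nu,\hat\ell_\nu,s-MLz+\tfrac12ML\bigr).\tag{10}$$
For $z\ge1$, both terms on the right equal $\hat A_\nu-\hat\ell_\nu$. For $z\le-1$, both vanish. For $z=0$, the second vanishes.

Substitute (10) in (9), and replace $\hat A_\nu$, $\hat\ell_\nu$ and $Lz_\nu(e)$ by the corresponding elements of $V$. Sum over the groups and over $j$. We obtain a function
$$R_\omega(y,s)=\sum\pm\,(v(y)-s)_+,\qquad v\in V,$$
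defined everywhere and having at most $Cm\kappa r^\eta$ terms. It satisfies
$$R_\omega(y,s)=R(y,s)\quad\text{if $y$ is clear for $\omega$ and }0\le s\le C_1H|y|.\tag{11}$$

*Step 5 (gluing the views).* Using several constructions whose exceptional sets have no common point goes back to Kolmogorov (1957). Here we cannot multiply them by a partition of unity or take their median, because no layer remains. We use shifts in $s$ instead.

For a nonnegative $w\in V$, let $[w]$ be the operator that replaces $s$ by $s+Hw(y)$. These operators commute. They turn a term $(v-s)_+$ with $v\in V$ into a term of the same kind.

For $q=1,\dots,d$, let $h_q(u)$ equal 1 for $|u|\le q\delta$, equal 0 for $|u|\ge(q+1)\delta$, and be linear on the two remaining intervals. For the view $(L,i)$ put
$$\beta_q=\sum_a|L|\;h_q\bigl(|a/L|-\tau_i\bigr),$$
where the sum runs over all anchors, and $\beta_q=0$ where $L=0$. By (b), $0\le\beta_q\le(d-1)|L|$.

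A compactly supported continuous piecewise linear function of $u$ has the form $\sum_l\lambda_l|u-u_l|$ with $\sum_l\lambda_l=0$. Each summand of $\beta_q$ is therefore a combination of boundedly many functions $|a-u_lL|$. Also,
$$(2|L|-|y_l|)_+=\tfrac12|2L+y_l|+\tfrac12|2L-y_l|-|y_l|.$$
Add the units that put these functions in $V$. Over all $2d^2$ views, the first layer now has at most $Cr$ units. Define
$$D_\omega=\bigl(1-[L_+]\bigr)\ \prod_{l=1}^d\bigl(1-[(2|L|-|y_l|)_+]\bigr)\ \prod_{q=1}^d\prod_{v=1}^{d-1}\bigl([\beta_q]-[\,v|L|\,]\bigr).$$
At a fixed $y\ne0$, this is an operator on functions of $s$. We claim the following.

(I) *If $y$ is not clear for $\omega$, then $D_\omega=0$.*

If $L\le0$, the first factor is zero. If $L>0$ and $|y|>2L$, a factor of the first product is zero. In the remaining case, some anchor has $\bigl||a|/L-\tau_i\bigr|<\delta$ and contributes $L$ to every $\beta_q$. At most $d-1$ anchors contribute at all. Each lies on the sloping part of at most one of the $d$ functions $h_q$. For some $q$, therefore, $\beta_q/L$ is an integer $v$ between 1 and $d-1$. The corresponding factor is zero.

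(II) *For some $\omega$, the operator $1-D_\omega$ is a linear combination of shifts by at least $H|y|$.*

Choose $L$ with $L(y)=|y|$. By (b), one of the $d$ intervals $Z_i$ contains none of the numbers $|a|/L$. For this view all $\beta_q$ vanish. Every factor of $D_\omega$ then has the form $1-[w]$ with $w(y)\ge|y|$, which proves (II).

Order the views and define
$$\hat R(y)=\sum_\omega\Big(D_\omega\prod_{\omega'<\omega}(1-D_{\omega'})\,R_\omega\Big)(y,0).\tag{12}$$
Each operator here expands into a number of shifts that depends only on $d$. All these shifts lie between $0$ and $C_1H|y|$, for a constant $C_1=C_1(d)$. Thus $\hat R$ is a linear combination of at most $Cm\kappa r^\eta$ functions $v_+$ with $v\in V$.

In each summand of (12) we may replace $R_\omega$ by $R$. This follows from (11) when $y$ is clear for $\omega$, and from (I) otherwise. The sum then telescopes:
$$\hat R(y)=R(y,0)-\Big(\prod_\omega(1-D_\omega)\,R\Big)(y,0).$$
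The last term vanishes by (II) and (7). Together with (6), this gives the required network.

All its weights are bounded by a fixed polynomial in $r$, $m$, $W$, $1/\delta$ and the coefficients of Lemma 3. This gives the stated bound. q.e.d.

## 8. PROOF OF THEOREMS

### Proof of Theorem 1

We show by induction on $d$ that every linear combination of $N$ rectified linear forms on $\mathbf R^d$ has a four-layer realization with at most $CN^{1-1/d+\eta}$ hidden units. The theorem follows on putting $y=(x,1)$.

For $d=1$ the function is a combination of $y_+$ and $(-y)_+$, and four hidden units suffice.

Let $d\ge2$. It is enough to treat a function (1), and we may merge equal forms. As long as some hyperplane of the chart contains more than $N^{1-1/d}$ of the remaining $\xi_j$, remove those forms as one batch.

A batch of $N_i$ forms spans a space of dimension at most $d-1$. Its contribution to $G$ is thus a sum of rectified linear forms on $\mathbf R^{d-1}$, composed with a linear map. By induction, and since $N_i>N^{1-1/d}$, it needs at most
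$$CN_i^{1-\frac1{d-1}+\eta}\le CN_i\,N^{-\frac1d+\eta}$$
hidden units. All batches together need at most $CN^{1-1/d+\eta}$.

The remaining forms satisfy the hypothesis of Lemma 1. By Proposition 1 and (2), they need at most
$$C(r+m\kappa r^\eta)\le CN^{1-1/d+\eta}$$
hidden units. Place these networks side by side and add their outputs. q.e.d.

### Proof of Theorem 2

*Step 1.* Apply Lemma 4 with $q=Cp$ to each unit of $F$, and expand the polynomial factors in monomials of $x$. On the cube we get
$$\Big|F(x)-\sum_{|\alpha|\le Cp}x^\alpha G_\alpha(x)\Big|\le2^{-p-2}.\tag{13}$$
There are at most $p^C$ terms. Each $G_\alpha$ is a three-layer rectifier network with at most $CpN$ hidden units and weights at most $2^{p^C}$. Constants are written as multiples of $(1)_+$.

*Step 2.* Decompose each $G_\alpha$ into functions (1), and apply Lemma 2 and Proposition 1. This gives four-layer rectifier networks $\hat G_\alpha$ with $\sum_\alpha|G_\alpha-\hat G_\alpha|\le2^{-p-2}$ on the cube. Together they have at most $p^CN^{n/(n+1)+\eta}$ hidden units, and their weights are at most $2^{p^C}$.

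The function $\sum_\alpha x^\alpha\hat G_\alpha$ is a linear combination of terms $x^\alpha v_+$. In each term, $v$ is a linear combination of rectifiers of the first hidden layer.

*Step 3.* Use Lemma 5, with $u=1$ and after rescaling, to replace each rectifier of the first layer by $\phi$-units. Add to that layer the networks of Lemma 5 for the monomials. Approximations of every $x^\alpha$ and every $v$ are now affine functions of the outputs of the first layer. Use Lemma 5 once more, after rescaling both arguments into $[-1,1]$, to realize each $x^\alpha v_+$ in the second layer.

The ranges, coefficients and numbers of terms in Step 2 are at most $2^{p^C}$, and $uv_+$ is Lipschitz on $[-1,1]^2$. Hence, if Lemma 5 is used with parameter $q$, the total error of Step 3 is at most $2^{p^C-q}$. A sufficiently large fixed power $q$ of $p$ makes this at most $2^{-p-1}$. The number of units grows by a factor of at most $p^C$, and the weights remain at most $2^{p^C}$. q.e.d.

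### Proof of Theorem 3

We combine Lemma 2 with three known devices: a stack held in one real number (Siegelmann & Sontag, 1995), extraction of binary digits (Bartlett, Maiorov, & Meir, 1998), and a median of several copies (Lu et al., 2021).

*Step 1.* Let $G'$ be a cluster system from Lemma 2, and let $y=(x,1)$ with $x\in[-1,1]^n$. Put $\delta=\gamma/(2n+2)$. Call $i\in\{1,\dots,2n+1\}$ *good* for $x$ if no anchor satisfies $i\delta<|a|<(i+1)\delta$. By (b), at least $n+1$ indices are good.

For good $i$, the ramp applied to $\pm a/\delta-i$ equals $\mathbf 1[\pm a>i\delta]$. A bounded number of rectifiers therefore computes the bit $\sigma_c^+$ that all anchors of $c$ exceed $i\delta$, and the bit $\sigma_c^-$ that all are below $-i\delta$. Call $c$ *open* if both bits are zero. At most $\kappa+n$ clusters are open, and
$$G'=\sum_c\sigma_c^+\sum_j\ell_{cj}+\sum_{c\text{ open}}\ \sum_j(\ell_{cj})_+.\tag{14}$$

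*Step 2.* In the last sum of (14), round each coefficient to a difference of two nonnegative fixed-point binary numbers. With $b=O(\log(2NW/\epsilon))$ digits in each number, the total error is at most $\epsilon$. A cluster is then described by $\lambda=2dbm$ bits. Let $\zeta_c\in[0,1)$ have these bits as its binary expansion.

Run through $c=1,\dots,r$ with an accumulator and a register $w$, both initially zero. Add $\sigma_c^+\sum_j\ell_{cj}$ to the accumulator; the sum over $j$ is one fixed linear form. If $c$ is open, replace $w$ by $\zeta_c+2^{-\lambda}w$. At the end $w$ has at most $\Lambda=\lceil\kappa+n\rceil\lambda$ binary digits, and these describe the open clusters.

Now repeat the following $\Lambda$ times. Read the leading digit $\beta$ of $w$ as the ramp of $2^\Lambda(w-\frac12)+1$, and replace $w$ by $2w-\beta$. The position of the digit determines a coordinate $y_l$ and a signed power of two. Add $\beta$ times their product to a second register, initially zero. After every $2db$ digits, add the rectified value of that register to the accumulator and clear the register. Trailing zeros contribute nothing. For good $i$, the accumulator ends within $\epsilon$ of (14).

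The only products used are those of a bit $\beta$ and a number $u$ with a known bound $B$. They are given by
$$\beta u=\bigl(u-B(1-\beta)\bigr)_+-\bigl(-u-B(1-\beta)\bigr)_+.$$
The input and the registers are carried from layer to layer by $u=u_+-(-u)_+$. The procedure is thus a rectifier network of bounded width with
$$O(r+\Lambda)=O\bigl(bN^{n/(n+1)}\bigr)$$
layers. Run it for all $2n+1$ indices and take the median, which needs a rectifier network of bounded size. Since a majority of the indices are good, the result is within $\epsilon$ of $G'$ everywhere on the cube.

Apply this to each of the at most $4d$ functions (1), with $W=2^{Cp}$ and $\epsilon=2^{-Cp}$. This proves the theorem for the rectifier, and hence for the ramp.

*Step 3.* For regular $\phi$, apply Steps 1 and 2 to each $G_\alpha$ in (13), now with $b\le p^C$. Multiply the result by $x^\alpha$, one factor at a time. This gives at most $p^C$ parallel computations, each of bounded width and of length at most $p^CN^{n/(n+1)}$.

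On bounded sets, the identity and the product are uniform limits of $\phi$-networks of bounded size, by the differences used in Lemma 5. The same holds for the rectifier, with two hidden layers, because
$$u_+=\lim_{\rho\to0+}u\,\frac{\phi(u/\rho)-\phi(-\infty)}{\phi(\infty)-\phi(-\infty)}$$
uniformly on bounded sets (see also Zhang, Lu, & Zhao, 2024). Make these substitutions accurately enough, pad the computations to equal length, and add their outputs. Each computation still has bounded width, which gives the bound on connections. q.e.d.

## 9. LIMITS OF THE SAVING

The following standard counting argument shows which parts of the results cannot be improved.

**Proposition 2.** Let $\phi$ be the ramp or the rectifier, and fix $k\ge3$ and $n$. For every large $N$ there is a function $f_N$ of $x_1$ alone, realized by a three-layer network with at most $N$ hidden units, with the following property. Every $k$-layer network whose error from $f_N$ is less than 1 on $[0,1]^n$ has at least $cN/\log N$ connections and at least $c\sqrt{N/\log N}$ hidden units, where $c=c(k,n)>0$.

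*Proof.* Any choice of values $\pm1$ at $N$ equally spaced points of an edge of the cube is interpolated by such a three-layer network.

Consider $k$-layer networks with at most $E$ connections, and delete hidden units that have no outgoing connection. There remain at most $2^{CE\log E}$ architectures. Each has VC dimension at most $CE\log E$, where $C$ now depends also on $k$ (Bartlett, Harvey, Liaw, & Mehrabian, 2019).

If $E\le cN/\log N$ with $c$ small, Sauer's lemma shows that together they produce fewer than $2^N$ sign patterns on the $N$ points. Let $f_N$ interpolate a missing pattern. Finally, a network with $U$ hidden units has $O(U^2)$ connections. q.e.d.

For these two output functions there are three consequences.

1. The exponent in Theorem 1 cannot be below $1/2$. It is therefore optimal for $n=1$.
2. The function $f_N$ has a four-layer realization with $CN^{1/2+\eta}$ hidden units, and no fixed number of layers improves this exponent. So, among fixed depths, only the step from three layers to four saves a power for every mapping.
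3. A power saving in connections for every mapping requires the number of layers to grow, as it does in Theorem 3.

## 10. SUMMARY

We have answered Funahashi's question on costs for arbitrary given mappings in fixed input dimension. For the ramp and the rectifier, a second hidden layer reduces $N$ units to $O(N^{n/(n+1)+\eta})$, with no additional error on the compact domain and no condition on the weights.

For regular sigmoids, the same reduction holds on a cube within error $2^{-p}$, up to a factor $p^C$, when $N$ and the weights are at most $2^p$. Under that hypothesis, unrestricted depth and weights give a corresponding reduction in connections.

Two questions remain. For $n\ge2$ we have only located the best exponent in Theorem 1 between $1/2$ and $n/(n+1)$. We also do not know whether the bound on the weights in Theorem 2 can be replaced by a bound on the values of $F$.
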